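# Exact realization of weakly convex semialgebraic functions by robust gas transport problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuchlbauer, Liers and Stingl apply their adaptive bundle method for lower $C^1$ minimax problems to robust gas transport with compressors on cycles. We determine which objective functions this application produces. Let the controls range over a compact box, and suppose that no cycle through a compressor can have zero flow on all of its pipes. Then the worst case penalties that occur are exactly the nonnegative, Lipschitz continuous, weakly convex semialgebraic functions. Each of them is attained without approximation error, for a suitable network and penalty parameter. One violable pressure bound suffices, and the uncertainty can be confined to the demands or to the pressure loss coefficients. Without the assumption on cycles, the lower $C^1$ property can fail on five nodes.

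For maxima of rational polynomials, the construction takes polynomial time. It follows that robust feasibility is $\exists\forall\mathbb R$-complete. Even with one compressor and a convex objective, it is $\exists\mathbb R$-hard to approximate a subgradient or the minimizer to any fixed accuracy better than the trivial one. In contrast, the approximate worst cases used by the adaptive method can be computed in polynomial time with an NP oracle.

## 1 Introduction

Many nonlinear robust optimization problems take the form

$$\min_x f(x),\qquad f(x):=\max_{u\in\mathcal U}v(x,u),\tag{1}$$

where $v$ need be neither convex in $x$ nor concave in $u$. Kuchlbauer, Liers and Stingl [KLS22a] treat (1) by an adaptive bundle method. They require $v$ to be lower $C^1$ and ask the adversary only for scenarios that are optimal up to an error $\varepsilon_f$. For bounded level sets and suitably decreasing errors, all accumulation points are Clarke stationary. Their main application is a stationary gas network. There, $x$ controls active elements such as compressors, $u$ consists of demands and pressure loss coefficients, and $v$ penalizes violated pressure bounds.

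All pipes obey the same quadratic law, and the flow minimizes a convex energy. One might therefore expect stronger results for this application. The objective could have a generalized convexity property, as needed for the mixed-integer extension in [KLS22b]. Its subgradients could be approximable in norm, as Noll's method [Nol13] requires. It might also be possible to compute points close to a stationary point efficiently. We examine these possibilities by characterizing the functions $f$ that occur.

Additional structure is known in special cases. If no active element lies on a cycle, the problem decomposes [ALS19]. The same restriction appears in recent work on network design [RT26]. If only demands are uncertain and the node with fixed pressure absorbs every imbalance, monotonicity leads to extreme worst cases [VMC15]. On the negative side, the closest published result that we know is the coNP-hardness of booking feasibility in passive networks [Thü22]. That small errors in value do not imply small errors in subgradients is pointed out in [KLS22a] and illustrated in [Liu+25]. This observation does not exclude other ways of computing subgradients.

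Our main result is a universality theorem in the spirit of [Mnë88], but for optimal value functions. Approximation theorems are available for resistive circuits with general monotone elements [WSN26]. Here the pipe law is fixed, and we need exact identities, since uniform approximation preserves neither feasible sets nor subdifferentials. We use one condition on the instances defined in Section 3.

**Assumption 1.1.** *For every control $x\in X$ and every $u\in\mathcal U$, each cycle that contains an active element also contains a pipe with nonzero flow.*

Summing pressure differences around a violating cycle gives $c^Tx=0$ for some nonzero $c\in\{-1,0,1\}^n$. If the control box $X$ avoids these hyperplanes, the assumption therefore holds for *every* instance.

Under Assumption 1.1, we show that the functions $f$ are precisely the nonnegative, Lipschitz, weakly convex semialgebraic functions on $X$ (Theorem 4.7). The main difficulty is that network components cannot be composed like arithmetic gates, because attaching one component changes the state of all others. We let the adversary supply the intermediate values of a computation. The adversary also tunes conductances so that they act as Lagrange multipliers, and a second network punishes deviations quadratically. This is a physical version of Fletcher's exact penalty function [Fle70], with multipliers obtained by reverse differentiation [BS83]. We also borrow the push-pull cancellation of square laws from analog electronics.

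Section 2 collects the external results that we use. Section 3 introduces the model and gives the necessary conditions on $f$, and Section 4 shows that they are sufficient. Section 5 derives the consequences for robust feasibility and for bundle methods. The longer proofs are given in Appendix A.

## 2 Preliminaries

Throughout, $X\subset\mathbb R^n$ is a compact box with nonempty interior.

**Definition 2.1.** A function $g:X\to\mathbb R$ is *weakly convex* if $g+\varrho\|\cdot\|^2$ is convex for some $\varrho\ge0$. It is *semialgebraic* if its graph is a finite Boolean combination of sets defined by real polynomial inequalities.

A maximum of finitely many $C^1$ functions is lower $C^1$. Lower $C^1$ functions are subdifferentially regular, so their directional derivatives are subadditive in the direction [Roc82].

Sets defined by first-order formulas over the reals are semialgebraic. Every closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_k\ge0\}$ with polynomials $g_j$ [BCR98, Theorem 2.7.2]. We need two further facts from algebraic geometry. Varieties are reduced but may be reducible.

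**Proposition 2.2.** ([Hir64; Kol07], [Gro67, §17])

1. *For an affine variety $V$ over $\mathbb R$, there is a smooth closed subvariety of some $V\times\mathbb P^k$ whose projection to $V$ is an isomorphism over the smooth locus of $V$.*
2. *If $\mathbb R[y]/I$ is a smooth $\mathbb R$-algebra, then $\mathbb R[y]/I^2\to\mathbb R[y]/I$ has a section that is a homomorphism of $\mathbb R$-algebras.*

The classes $\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to deciding real sentences with the indicated quantifier blocks. In the next two results, $P$ is an integer polynomial, written as a sum of monomials with unary exponents.

**Proposition 2.3.** ([SŠ24, Section 2.3]) *Deciding whether $P(y)>0$ for some $y\in[-1,1]^m$ is $\exists\mathbb R$-complete. Deciding whether some $x\in[-1,1]^n$ satisfies $P(x,y)\le0$ for all $y\in[-1,1]^m$ is $\exists\forall\mathbb R$-complete.*

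**Lemma 2.4.** (special case of [JPT13]) *If the maximum of $P$ on $[-1,1]^m$ is positive, then it is at least $2^{-2^k}$, where $k$ is a fixed polynomial in the encoding length of $P$.*

A *bounded circuit* on a rational box is a division-free arithmetic circuit with rational constants, together with a rational bound on the absolute values of all its gates on that box. Any $P$ as above can be converted to this form in polynomial time.

The letter $C$ denotes positive constants that may change from line to line. In proofs of polynomial-time statements, they are rational and computable in polynomial time.

## 3 Robust gas transport and its regularity

We use the model of [KLS22a, Section 5.1]. A network is a connected directed graph $(\mathcal V,\mathcal A)$ whose arcs are pipes or active elements. Cycles are understood in the undirected sense, and no cycle consists of active elements only.

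Let a control $x$, balanced demands $d$ and coefficients $\lambda>0$ be given. A *state* consists of flows $q$ and squared pressures $\pi$, which we simply call pressures. Inflow minus outflow at node $i$ equals $d_i$, the pressure at a root $r$ is prescribed, and each arc $a=(i,l)$ satisfies

$$\pi_i-\pi_l=\lambda_aq_a|q_a|\quad\text{(pipe)},\qquad \pi_l-\pi_i=x_a\quad\text{(active element)}.\tag{2}$$

In intermediate steps, we also admit *resistors*, which satisfy $q_a=\gamma_a(\pi_i-\pi_l)$ with a conductance $\gamma_a>0$. The next result is standard, see [Col+78].

**Lemma 3.1.** *The state exists, is unique and depends continuously on $(x,d,\lambda)$. For rational networks, a bound on the state over a rational box of such data can be computed in polynomial time.*

*Proof.* The state equations are the optimality conditions for minimizing

$$\sum_{\rm pipes}\frac{\lambda_a|q_a|^3}3+\sum_{\rm resistors}\frac{q_a^2}{2\gamma_a}-\sum_{\rm active}x_aq_a$$

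subject to flow conservation. Since the active elements form a forest, their flows are signed sums of demands and passive flows. In the passive flows, the objective is strictly convex and locally uniformly coercive. This gives the first claim.

Comparison with a flow on a spanning tree, using $|q|^3\ge q^2-1$, gives $\sum q_a^2\le C(1+\sum|q_a|)$, with sums over the passive arcs. This bounds the flows. Summation along paths then bounds the pressures. ∎

An *instance* consists of a network without resistors, a control box $X$, pressure bounds $\underline\pi\le\bar\pi$, a penalty parameter $\psi>0$ and a nonempty uncertainty set $\mathcal U$. The latter is the set of $u=(d,\lambda)$ in a compact box with $\sum_id_i=0$. Its intervals may be single points. Data are real unless stated otherwise. We put

$$v(x,u)=\psi\sum_{i\in\mathcal V}\max\{0,\ \underline\pi_i-\pi_i(x,u),\ \pi_i(x,u)-\bar\pi_i\}\tag{3}$$

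and call the function $f$ in (1) the *worst case penalty*. We omit the explicit operating cost that [KLS22a] adds to $f$. The *robustly feasible* controls are the zeros of $f$. For every instance, $f$ is nonnegative, continuous and semialgebraic. Appendix A.1 shows the following.

**Theorem 3.2.** *Under Assumption 1.1, the pressures have locally Lipschitz derivatives in $(x,u)$ near $X\times\mathcal U$, where demands are kept balanced. Consequently, $v$ is lower $C^1$ there, and $f$ is Lipschitz and weakly convex on $X$.*

Uniqueness of the state alone does not ensure the lower $C^1$ hypothesis of [KLS22a].

**Example 3.3.** Let three active elements lead from $r$ to three consumers. Connect each consumer by a pipe with $\lambda=1$ to a node $t$ with zero demand. Then $\pi_t=\pi_r+M(x)$, where

$$\sum_{i=1}^3\operatorname{sign}(x_i-M(x))\sqrt{|x_i-M(x)|}=0.$$

Take $X=[1,3]^3$, $\bar\pi_t=\pi_r$ and $\psi=1$, and let all other bounds be inactive. Then $v=f=M$ on $X$. The directional derivative at $(2,2,2)$ in direction $h$ equals $M(h)$. We have $M(1,0,0)=M(0,1,0)=1/5$, but $M(1,1,0)=4/5$. Hence $f$ is not lower $C^1$.

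## 4 An exact realization method

### 4.1 Construction

We first work with networks that can be fed with affine functions of a parameter $\xi$.

**Definition 4.1.** A *driven network* consists of pipes, resistors, fixed balanced demands and *sources*, with at least one source in each component. A source at node $i$ has a conductance $\gamma>0$ and an affine function $\ell$. It provides the inflow $\gamma(\ell(\xi)-\pi_i)$. No pressure is prescribed.

Adding the same affine function to all sources adds it to all pressures.

Let $H$ be the inverse of $j\mapsto j+j|j|$. It is odd, and

$$H'(s)=\frac1{1+2|H(s)|}\in(0,1]$$

is 2-Lipschitz. Take a new node with a unit-conductance source $\ell$, and connect it to a node $i$ by a pipe with $\lambda=1$. This provides $i$ with the inflow $H(\ell-\pi_i)$. We call it an *$H$-branch* with function $\ell$.

A *residual* on a compact box is a function $\rho=e-b^2$ with affine $e$ and $b$. Since $e-b^2=(e+2cb+c^2)-(b+c)^2$, we always assume $b\ge1$ on the box.

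For $\sigma\in\{+1,-1\}$, a *test node* for $(\rho,\sigma)$ carries a unit-conductance source $-\sigma b$ and an $H$-branch $\sigma(e+b)$. At pressure $s$, these two provide the inflow

$$\Phi^\sigma(s)=H(\sigma(e+b)-s)-\sigma b-s.$$

From the definitions,

$$-2\le(\Phi^\sigma)'\le-1,\qquad\Phi^-(s)=-\Phi^+(-s),\qquad\Phi^+(0)=H(b+b^2+\rho)-H(b+b^2).\tag{4}$$

The construction rests on three lemmas, proved in Appendices A.2–A.4. In each, all networks and constants are computable in polynomial time for rational input, with $p$ given by a bounded circuit. The first lemma supplies a quadratic penalty.

**Lemma 4.2.** *Let $\rho=(\rho_1,\dots,\rho_M)$ be residuals on a compact box $\Xi$. There are $c_1>0$ and a driven network with a node $r$ such that every state with $\xi\in\Xi$ satisfies $\pi_r\ge c_1\|\rho(\xi)\|^2$. If $\rho(\xi)=0$, then $\pi_r=0$.*

The second lemma measures the error in a claimed value $w_K$ of a polynomial. The measurement is exact to first order.

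**Lemma 4.3.** *Let $p$ be a polynomial on a compact box $Z$. There are a box $W$ centered at zero, a map $w^*:Z\to\frac12W$, residuals $\rho$ on $Z\times W$, an index $K$ and constants $L,C_1,\kappa_0>0$ with the following properties.*

1. *On $Z\times W$, we have $w_K^*(z)=p(z)$, $\rho(z,w^*(z))=0$ and $\|w-w^*(z)\|\le L\|\rho(z,w)\|$.*
2. *For each $\kappa\in(0,\kappa_0]$, there is a driven network with a node $t$ such that every state with $(z,w)\in Z\times W$ satisfies*
$$|\pi_t+\kappa(w_K-p(z))|\le\kappa C_1\|w-w^*(z)\|^2.$$

The third lemma removes sources and resistors. It hands some parameters to the operator and the others to the adversary.

**Lemma 4.4.** *Consider a driven network with nodes $t,r$ and parameters $(x,\omega)\in X\times[-2,2]^m$, where $m\ge1$. There are $\eta>0$ and an instance with root $r$ and control box $X$ that satisfies Assumption 1.1 and has the following property. For $x\in X$, say that $u$ matches $\omega$ if $(\pi_t(x,u)-\pi_r)/\eta$ equals $\pi_t-\pi_r$ in a state of the driven network at $(x,\omega)$. Then:*

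1. *every $u\in\mathcal U$ matches some $\omega\in[-2,2]^m$;*
2. *every $\omega\in[-1,1]^m$ is matched by some $u\in\mathcal U$.*

*One may require either that only demands or that only pressure loss coefficients are uncertain.*

### 4.2 Exactness of the construction

We now combine the lemmas.

**Theorem 4.5.** *Let $p(x,y)$ be a real polynomial and $g(x)=\max_{y\in[-1,1]^m}p(x,y)$. There is an instance satisfying Assumption 1.1, with a node $t$, such that*

$$\psi\max_{u\in\mathcal U}\big(\pi_t(x,u)-\bar\pi_t\big)=g(x)\qquad\text{for all }x\in X.$$

*No other bound is violated on $X\times\mathcal U$, so $f=\max\{0,g\}$. The uncertainty can be confined to the demands or to the pressure loss coefficients. If $X$ is rational and $p$ is given by a bounded circuit, a rational such instance can be computed in polynomial time.*

*Proof.* The polynomial $(3s-s^3)/2$ maps both $[-1,1]$ and $[-2,2]$ onto $[-1,1]$. After substituting it for each $y_i$, we may assume that $g(x)$ is the maximum of $p(x,\cdot)$ over both $[-1,1]^m$ and $[-2,2]^m$.

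Apply Lemma 4.3 on $Z=X\times[-2,2]^m$, and apply Lemma 4.2 to the resulting residuals. Choose $\kappa=\min\{\kappa_0,c_1/(C_1L^2)\}$. Subtract $\kappa w_K$ from all source functions in the network of Lemma 4.2, and take the disjoint union of the two networks. Every state then satisfies

$$\pi_t-\pi_r\le-\kappa(w_K-p(z))+\kappa C_1L^2\|\rho\|^2+\kappa w_K-c_1\|\rho\|^2\le\kappa p(z),$$

with equality for $w=w^*(z)$.

Rescale $W$ to a cube with sides $[-2,2]$, and set $\omega=(y,w)$. Then $\pi_t-\pi_r\le\kappa g(x)$ whenever $\|\omega\|_\infty\le2$, and equality is attained with $\|\omega\|_\infty\le1$. Lemma 4.4 thus gives an instance with $\max_u\pi_t(x,u)-\pi_r=\eta\kappa g(x)$.

Set $\bar\pi_t=\pi_r$ and $\psi=1/(\eta\kappa)$. By Lemma 3.1, we can choose $\pi_r$ so that all pressures are positive, and the remaining bounds so that they are inactive. ∎

Weakly convex functions are maxima of quadratics over compact index sets [Roc82]. We need the stronger statement that a single polynomial on a cube suffices in the semialgebraic case. It is proved in Appendix A.5.

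**Proposition 4.6.** *If $g:X\to\mathbb R$ is Lipschitz, weakly convex and semialgebraic, then $g(x)=\max_{y\in[-1,1]^m}p(x,y)$ on $X$ for some $m$ and some real polynomial $p$.*

**Theorem 4.7.** *For $g:X\to\mathbb R$, the following are equivalent:*

1. *$g$ is the worst case penalty of an instance satisfying Assumption 1.1;*
2. *$g$ is nonnegative, Lipschitz, weakly convex and semialgebraic.*

*The instance can be chosen with one violable bound and with either type of uncertainty alone. If $c^Tx\neq0$ for all $x\in X$ and all nonzero $c\in\{-1,0,1\}^n$, then Assumption 1.1 can be omitted from statement 1.*

*Proof.* Theorem 3.2 gives one implication. Proposition 4.6 and Theorem 4.5 give the other. The last claim follows from the observation after Assumption 1.1. ∎

**Remark 4.8.** The parameter $\psi$ is part of the constructed instance. If it is prescribed, we obtain a positive multiple of $g$. In the version with uncertain demands, the root has a fixed demand, so the monotonicity of [VMC15] does not apply.

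Active elements on cycles are essential. Without them, each pressure is the sum of a linear function of $x$ and a function of $u$. Then $f$ is convex and piecewise linear.

## 5 Applications

### 5.1 Robustly feasible controls

**Corollary 5.1.** *A set $S\subseteq X$ is the set of robustly feasible controls of an instance if and only if it is closed and semialgebraic.*

*Proof.* Necessity holds because $f$ is continuous and semialgebraic. For sufficiency, apply Theorem 4.7 to $g=1$ if $S$ is empty, and otherwise to

$$g(x)=\max_{y\in X}\big(\operatorname{dist}(y,S)^2-\|x-y\|^2\big).$$

This function is Lipschitz, weakly convex and semialgebraic. It is nonpositive on $S$, and the choice $y=x$ gives $g(x)\ge\operatorname{dist}(x,S)^2$. ∎

**Corollary 5.2.** *Deciding whether a rational instance has a robustly feasible control is $\exists\forall\mathbb R$-complete. Hardness persists under Assumption 1.1, with one violable bound and either type of uncertainty alone.*

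*Proof.* The question is whether some $x\in X$ exists such that all $(u,q,\pi)$ satisfying $u\in\mathcal U$ and the state equations obey the bounds. This gives membership. Hardness follows from Proposition 2.3 and Theorem 4.5. ∎

### 5.2 Limits for bundle methods

We compare the information used in [KLS22a] with the information required in [Nol13]. The first is within reach of mixed-integer linear optimization, even at exponentially small errors. The proof is in Appendix A.6.

**Proposition 5.3.** *Given a rational instance, a rational $x\in X$ and a rational $\varepsilon_f>0$ in binary, a scenario $u\in\mathcal U$ with $v(x,u)\ge f(x)-\varepsilon_f$ can be computed in polynomial time with an NP oracle.*

**Theorem 5.4.** *Fix $\varepsilon\in(0,1)$. For rational instances with one active element and $X=[1,3]$, both of the following tasks are $\exists\mathbb R$-hard.*

1. *Given that $f$ is convex and 1-Lipschitz on $X$, find an element of $\partial f(2)+[-\varepsilon,\varepsilon]$.*
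2. *Given that $f$ is a strictly convex quadratic polynomial on $X$, find a point within distance $\varepsilon$ of its minimizer on $X$.*

*For $\varepsilon=1$, the answers $0$ and $2$, respectively, are always correct.*

*Proof.* Let $P$ be an input to the first problem in Proposition 2.3. Let $\alpha\ge0$ be the maximum of $y_0^2P(y)$ on $[-1,1]^{m+1}$. We must decide whether $\alpha>0$.

By Lemma 2.4, there is a polynomially bounded $k$ such that $\delta=2^{-2^k}$ satisfies $2\delta<1-\varepsilon$, and either $\alpha=0$ or $\alpha\ge\delta$. A bounded circuit computes $\delta^2$ by repeated squaring.

For the first task, apply Theorem 4.5 to

$$\frac{1+\theta}2\big(x-2+y_0^2P(y)\big)+\frac{1-\theta}2\big(2-x+\delta^2\big),$$

where $\theta\in[-1,1]$ is a further maximization variable. This gives $f(x)=\max\{x-2+\alpha,\,2-x+\delta^2\}$. Thus $\partial f(2)=\{1\}$ if $\alpha>0$, and $\partial f(2)=\{-1\}$ otherwise. The sign of the answer decides between the cases.

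For the second task, use $y_0^2P(y)(x-1)^2+\delta^2(x-3)^2$. This gives $f(x)=\alpha(x-1)^2+\delta^2(x-3)^2$, with minimizer $1+2\delta^2/(\alpha+\delta^2)$. The minimizer equals $3$ if $\alpha=0$ and is at most $1+2\delta$ otherwise. Comparing the answer with $2$ decides between the cases. ∎

Unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with access to a mixed-integer linear solver can therefore perform either task. Under this proviso, the weaker notion of inexactness in [KLS22a] cannot be converted efficiently into that of [Nol13]. Nor can convergence to stationary points be strengthened to a distance guarantee at polynomial cost.

**Remark 5.5.** There is also an unconditional example. Theorem 4.5 realizes $f(x)=(x-2)^{2^k}$ on $[1,3]$ by an instance of size polynomial in $k$. The only robustly feasible control is $2$. Nevertheless, $x=5/2$ passes the stopping test of [KLS22a, Algorithm 1] for every tolerance of at least $f'(5/2)=2^{k+1-2^k}$.

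## 6 Conclusion

Under Assumption 1.1, the worst case penalty of a gas network is nonnegative, Lipschitz, weakly convex and semialgebraic, and every such function occurs. Without the assumption, it need not be lower $C^1$.

The networks constructed here are highly meshed. Their data, including the penalty parameter, may span exponentially many scales. Our results therefore do not conflict with the good performance reported on real networks. They show that a better theory must restrict the topology or the range of the data. Which functions occur on planar networks, or on networks of bounded treewidth, remains open.

## A Proofs of the results from Sections 3–5

### A.1 Proof of Theorem 3.2

*Proof.* Fix a point of $X\times\mathcal U$, and let $\mathcal A_0$ be the set of pipes with zero flow there.

i) Replace the pipe law by $\lambda_aq_a|q_a|+\eta q_a$ with $\eta\ge0$. As in Lemma 3.1, the state is continuous in $(x,u,\eta)$. Choose a small convex neighborhood $\mathcal N$ of the point and restrict $\eta$ to be small. Then all flows are bounded, and $|q_a|$ is bounded away from zero on pipes outside $\mathcal A_0$.

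For $\eta>0$, the linearized equations describe a network with positive resistances $R_a=2\lambda_a|q_a|+\eta$. They are uniquely solvable, so the state is $C^1$ by the implicit function theorem. It suffices to show that the derivative of $\pi$ is bounded and Lipschitz on $\mathcal N$, uniformly in $\eta>0$. These properties pass to the limit by the Arzelà–Ascoli theorem.

ii) Fix a direction $(\dot x,\dot d,\dot\lambda)$ with $\dot d$ balanced. By Assumption 1.1, each active element is a bridge in the subgraph formed by $\mathcal A_0$ and the active elements. Hence there is a node vector $\phi$ with $\phi_r=0$ such that $\phi_l-\phi_i$ equals $\dot x_a$ on active elements $a=(i,l)$ and vanishes on $\mathcal A_0$.

Put $\zeta=\dot\pi-\phi$. Then $\zeta$ agrees at the ends of each active element, and on pipes

$$\zeta_i-\zeta_l=R_a(\dot q_a+k_a),\qquad k_a:=\frac{\dot\lambda_aq_a|q_a|-\phi_i+\phi_l}{R_a}.$$

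The function $q|q|/(2\lambda|q|+\eta)$ is bounded and Lipschitz in $(q,\lambda)$ on the relevant range, uniformly in $\eta$. The terms with $\phi$ occur only where $R_a$ is bounded away from zero. Thus $k_a$ is uniformly bounded and uniformly Lipschitz in $(q_a,\lambda_a)$.

iii) Contract the active elements. Then $\dot q+k$ is an electrical flow with potential $\zeta$. Its demand vector $D$ is the sum of $\dot d$ and the net inflow of $k$. Electrical flows are acyclic, so $|\dot q_a+k_a|\le\|D\|_1$. Hence the pipe flows are uniformly Lipschitz on $\mathcal N$, and so are $R$, $k$ and $D$.

We have $\zeta=-G(R)D$, where $G(R)$ is the inverse of the Laplacian grounded at $r$. Let $I_a$ list the flows on $a$ caused by sending one unit from each node to $r$. Its entries lie in $[-1,1]$. Differentiating the inverse gives $\partial G/\partial R_a=I_aI_a^T$. Moreover, the entries of $G$ are bounded by $\sum_aR_a$. Thus $\zeta$, and with it $\dot\pi$, is uniformly bounded and Lipschitz.

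iv) By compactness, the gradients of $\pi_i(\cdot,u)$ on $X$ have a bound and a Lipschitz constant independent of $u$. Sums and maxima preserve Lipschitz continuity and weak convexity with uniform constants. Finally, (3) is a maximum of finitely many $C^1$ functions. ∎

### A.2 Proof of Lemma 4.2

*Proof.* Choose $B\ge1$ with $|\rho_k|\le B$ on $\Xi$ for all $k$. For each $k$ and $\sigma$, take a test node for $(\rho_k,\sigma)$ with demand $B$. Connect $r$ to it by a pipe with coefficient $1/(2B)$. Give $r$ the supply $2MB$.

Write the flow in such a pipe as $B-j$, and put $Q=\pi_r-B/2$. The test node then has pressure $Q+\varphi(j)$, where

$$\varphi(j)=\frac B2-\frac{(B-j)|B-j|}{2B}.$$

This function is increasing and equals $j-j^2/(2B)$ for $j\le B$.

Conservation at the test node reads $j=\Phi_k^\sigma(Q+\varphi(j))$. By (4), this has a unique solution $j_k^\sigma(Q)$, which is strictly decreasing and 2-Lipschitz in $Q$. Conservation at $r$ reads $\sum_{k,\sigma}j_k^\sigma(Q)=0$.

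Fix $k$, and write $j^\pm=j_k^\pm(0)$ and $\hat\rho=\Phi_k^+(0)$. On bounded sets, $H'$ is bounded away from zero, so (4) gives $|\rho_k|/C\le|\hat\rho|\le B$. The mean value theorem gives $j^\pm+\tau^\pm\varphi(j^\pm)=\pm\hat\rho$ with $\tau^\pm\in[1,2]$. Since $\varphi(j)$ has the sign of $j$, we obtain $|j^\pm|\le B$ and then $|\hat\rho|\le4|j^+|$.

Again by (4), there is $\tau\in[1,2]$ with

$$j^++j^-=\Phi_k^+(\varphi(j^+))-\Phi_k^+(-\varphi(j^-))=-\tau\big(\varphi(j^+)+\varphi(j^-)\big).$$

Solving for the left-hand side yields

$$j^++j^-=\frac{\tau}{1+\tau}\cdot\frac{(j^+)^2+(j^-)^2}{2B}\ge\frac{\hat\rho^2}{64B}.$$

The sum of all $j_k^\sigma$ is decreasing and $4M$-Lipschitz. Its zero therefore satisfies $Q\ge\|\rho\|^2/(256BMC^2)$. If $\rho=0$, its zero is $Q=0$. Subtracting $B/2$ from all source functions completes the proof. ∎

### A.3 Proof of Lemma 4.3

*Proof.* i) We first encode $p$. Using $st=(\frac{s+t}2)^2-(\frac{s-t}2)^2$, write a circuit for $p$ as a sequence of assignments

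$$w_k=a_k+b_k^2,\qquad k=1,\dots,K,\tag{5}$$

where $a_k,b_k$ are affine in $(z,w_1,\dots,w_{k-1})$ and the last value is $p(z)$. Denote the computed values by $w_k^*(z)$, and put $\rho_k=w_k-a_k-b_k^2$. Give each $w_k$ a symmetric interval whose middle half contains $w_k^*(Z)$. Then normalize the residuals so that $b_k\ge1$ on the resulting box.

The Jacobian of $(\rho_1,\dots,\rho_K)$ in $(w_1,\dots,w_K)$ is triangular with unit diagonal. Back substitution yields polynomials $\mu_k(z)$ with

$$\sum_{k=1}^K\mu_k(z)\nabla_w\rho_k(z,w^*(z))=-\nabla_ww_K.\tag{6}$$

It uses polynomially many operations, and all intermediate values are bounded by $(1+KC)^K$.

ii) Next we define the tuning values. Write $b_k^*=b_k(z,w^*(z))$. Choose a constant $\nu>0$ with $\nu|\mu_k|(1+2b_k^*)\le1/15$ on $Z$ for all $k$. For $\sigma=\pm1$, define

$$h_k=\frac1{1+2b_k^*},\qquad\beta_k^\sigma=\frac13+\frac{\sigma\nu}2\mu_k(1+2b_k^*),\qquad D_k^\sigma=\frac1{\beta_k^\sigma}-2-h_k.$$

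Then $h_k\in(0,\frac13]$, $\beta_k^\sigma\in[\frac3{10},\frac{11}{30}]$ and $D_k^\sigma\in[\frac13,\frac43]$. With $j=1/D_k^\sigma-1/2>0$, put $\theta_k^{\sigma*}=j+j^2$. It follows that $2H'(\theta_k^{\sigma*})=D_k^\sigma$, that is,

$$2+h_k+2H'(\theta_k^{\sigma*})=1/\beta_k^\sigma.\tag{7}$$

Append the computation of all $\mu_k$ and $\theta_k^{\sigma*}$ to the sequence (5). This extends $w$, $w^*$ and $\rho$. In particular, $w$ now has coordinates $\theta_k^\sigma$. Sums and products are encoded as before.

A reciprocal $w_i=1/b$ is encoded with an additional variable $w_{i'}$ and the two residuals

$$w_{i'}-(w_i+b)^2,\qquad w_{i'}-4-(w_i-b)^2.$$

Their difference is $4(1-w_ib)$. Along the exact computation, every divisor $b^*$ is at least $3/10$. Choose intervals for the new variables and normalize the new residuals as in part i).

For an assignment of type (5), $|w_k-w_k^*|$ is at most $|\rho_k|$ plus $C$ times the largest earlier error. For a reciprocal, the identity

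$$b^*(w_i-w_i^*)=(w_ib-1)+w_i(b^*-b)$$

bounds the error in $w_i$ by $C$ times the two residuals and the earlier errors. The first of the two residuals then bounds the error in $w_{i'}$. Induction proves statement 1. Each step contributes one factor $C$, so $L$ has polynomial encoding length.

iii) We now build the network. For each $k\le K$ and each $\sigma$, take a test node for $(\rho_k,\sigma)$. Attach two further $H$-branches to it, with functions $\theta_k^\sigma$ and $-\theta_k^\sigma$. Connect it to $t$ by a unit resistor. Finally, attach to $t$ a source with function $0$ and conductance $\Gamma\ge1$.

If $\pi_t=c$, the pressure $s=s_k^\sigma(z,w,c)$ of a test node solves

$$\Phi_k^\sigma(s)+H(\theta_k^\sigma-s)+H(-\theta_k^\sigma-s)+c-s=0.\tag{8}$$

The left-hand side has a bounded Lipschitz gradient, and its derivative in $s$ is at most $-2$. Thus $s_k^\sigma$ is defined everywhere, has a bounded Lipschitz gradient, and satisfies $\partial_cs_k^\sigma\le1/2$.

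The inflow to $t$ from the test nodes is $J(z,w,c)=\sum_{k,\sigma}(s_k^\sigma-c)$. It is decreasing in $c$. Its gradient is bounded and Lipschitz with constants independent of $\Gamma$.

iv) At $w=w^*(z)$ and $c=0$, the solution of (8) is $s=0$. There, the left-hand side of (8) has derivative $1$ in $c$ and, by (7), derivative $-1/\beta_k^\sigma$ in $s$. Its gradient in $w$ is $\sigma h_k\nabla_w\rho_k$ by (4), since the contributions of the two tuning branches cancel. Using (6), we obtain at this point

$$J=0,\qquad\nabla_wJ=\sum_kh_k(\beta_k^+-\beta_k^-)\nabla_w\rho_k=-\nu\nabla_ww_K,$$

$$\partial_cJ=\sum_k(\beta_k^++\beta_k^--2)=-\frac{4K}3.$$

Both derivatives are independent of $z$.

Conservation at $t$ reads $\Gamma\pi_t=J(z,w,\pi_t)$. Monotonicity gives $|\pi_t|\le|J(z,w,0)|\le C\|w-w^*\|$. Taylor expansion of $J$ then yields

$$\Big|\Big(\Gamma+\frac{4K}3\Big)\pi_t+\nu(w_K-p(z))\Big|\le C\|w-w^*\|^2.$$

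Statement 2 follows with $\Gamma=\nu/\kappa-4K/3$, $\kappa_0=\nu/(1+4K/3)$ and $C_1=C/\nu$. ∎

### A.4 Proof of Lemma 4.4

*Proof.* i) We first remove the sources. Put $N=n+m$ and $D=(x,\omega_1+3,\dots,\omega_m+3)$. Write each source function as $\ell=\ell_0+\sum_{k=1}^N\ell_kD_k$.

Multiply all source functions and pipe coefficients by $\eta$, and divide all conductances by $\eta$. This multiplies the pressures by $\eta$ and preserves the flows. Choose $\eta$ so that afterwards $|\ell_k|<1/(2N)$ for all sources and all $k\ge1$.

For each $k$, add an active element $(k^-,k^+)$ with control $D_k$. The nodes $k^-$ with $k>n$ are one common node $o$, and all other new nodes are distinct. Replace a source $(\gamma,\ell)$ at node $i$ by resistors from $i$ to all $k^\pm$, with conductances $\gamma(\frac1{2N}\pm\ell_k)$. Add a fixed supply $\gamma\ell_0$ at $i$ and withdraw it at $o$.

Together, these provide $i$ with the inflow

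$$\gamma(\pi_0+\ell-\pi_i),\qquad\pi_0:=\frac1{2N}\sum_k(\pi_{k^+}+\pi_{k^-}).$$

The new network is connected, and its active elements form a forest. After subtracting $\pi_0$, its unique state restricts to a state of the scaled driven network. By Lemma 3.1, its flows are continuous and bounded by some $F\ge1$ on $X\times[-2,2]^m$. Put $B=50F$.

ii) Next we remove the resistors. Replace a resistor $(i,l)$ with conductance $\gamma$ and flow $q$ by a new node with supply $2B$. Connect this node to $i$ and $l$ by pipes with coefficient $1/(4B\gamma)$, and add a demand $B$ at each of $i$ and $l$. The positive pipe flows $B-q$ and $B+q$ reproduce the old state, because

$$\frac{(B+q)^2-(B-q)^2}{4B\gamma}=\frac q\gamma.$$

iii) Finally, we remove the active elements with $k>n$, which we now index by $i=1,\dots,m$. Let $q_i(x,\omega)$ be the flow on such an element. Replace it by a pipe in the opposite direction, with coefficient $\lambda_i$. Add a supply $S_i$ at its former head and withdraw this amount at $o$. The old state is reproduced if $S_i>q_i$ and

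$$\omega_i+3=\lambda_i\big(S_i-q_i(x,\omega)\big)^2.\tag{9}$$

Let $s_i$ range over $[1.3,2.1]$. For uncertain demands, take $\lambda_i=B^{-2}$ and $S_i=Bs_i$, and let the demand interval of $o$ be its resulting range. For uncertain coefficients, take $\lambda_i=s_i^2B^{-2}$ and $S_i=B$. In both cases, $s$ parametrizes an uncertainty set of the required form. Equation (9) becomes

$$\sqrt{\omega_i+3}=s_i-q_i/B\qquad\text{or}\qquad\sqrt{\omega_i+3}=s_i(1-q_i/B),$$

where $|q_i/B|\le0.02$.

For given $s$, both right-hand sides lie in $[1.25,2.15]\subset[1,\sqrt5]$. Brouwer's theorem therefore gives a solution $\omega\in[-2,2]^m$. For given $\omega\in[-1,1]^m$, solving for $s_i$ gives a value in $[1.38,2.05]$. By uniqueness of the state, statements 1 and 2 follow.

Each remaining active element is adjacent only to pipes from part ii), and these carry a flow of at least $B-F>0$. Hence Assumption 1.1 holds. ∎

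### A.5 Proof of Proposition 4.6

*Proof.* i) Let $h=g+\varrho\|\cdot\|^2$ be convex. As $h$ is Lipschitz, it has uniformly bounded supporting affine functions at all points of $X$. For large $R$, it is therefore the maximum of $a^Tx+b$ over the compact semialgebraic set

$$S=\{(a,b):\ \|(a,b)\|\le R,\ a^Tx'+b\le h(x')\text{ for all }x'\in X\}.$$

ii) We claim that $S$ is a polynomial image of $V(\mathbb R)$ for a smooth affine variety $V$ with compact real locus.

The set $S$ is a finite union of compact sets $\{g_1\ge0,\dots,g_k\ge0\}$. Each is a projection of the compact real locus of the variety $V_0=\{g_1=t_1^2,\dots,g_k=t_k^2\}$. Resolve $V_0$ by Proposition 2.2. Then remove from the projective factor the quadric on which the sum of the squared coordinates vanishes. The result is smooth and affine, and no real point has been removed.

Its real locus is compact. It maps into $V_0(\mathbb R)$ and covers all smooth real points. The singular locus of $V_0$ has smaller dimension and is covered by induction. The disjoint union of the finitely many varieties obtained proves the claim.

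Consequently, there is a polynomial $P$ with $g(x)=\max_{y\in V(\mathbb R)}P(x,y)$. After scaling, we have $V(\mathbb R)\subseteq[-1,1]^m$.

iii) Let $E=(E_1,\dots,E_k)$ generate the ideal $I$ of $V$. On each compact set,

$$\operatorname{dist}(y,V(\mathbb R))\le C\|E(y)\|.\tag{10}$$

Near $V(\mathbb R)$, this follows from the Jacobian criterion and the implicit function theorem. Away from $V(\mathbb R)$, it follows from compactness.

Apply the section in Proposition 2.2 to the coordinate functions. This gives a polynomial map $T$ with $T(y)\equiv y$ modulo $I$ and $E_j\circ T\in I^2$ for all $j$. By (10), we have $\operatorname{dist}(T(y),V(\mathbb R))\le C\|E(y)\|^2$ on $[-1,1]^m$.

Since $P$ is Lipschitz on compact sets, there is $C'$ such that

$$p(x,y):=P(x,T(y))-C'\|E(y)\|^2\le g(x)\qquad\text{on }X\times[-1,1]^m.$$

For $y\in V(\mathbb R)$, we have $p=P$. Hence the maximum of $p(x,\cdot)$ equals $g(x)$. ∎

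### A.6 Proof of Proposition 5.3

*Proof.* Consider the rational polytope of triples $(u,q,\pi)$ that satisfy $u\in\mathcal U$, the bound of Lemma 3.1 and all state equations except the pipe laws. For $\delta\in(0,1)$, call a point of this polytope a *certificate* if it violates each pipe law by at most $\delta$.

Let $(q^*,\pi^*)$ be the exact state for the scenario of a certificate. The circulation $q-q^*$ is orthogonal to the differences of $\pi-\pi^*$ along the arcs, and these differences vanish on active elements. Since $(s|s|-t|t|)(s-t)\ge|s-t|^3/2$, we obtain

$$\sum_{\rm pipes}\frac{\lambda_a}2|q_a-q_a^*|^3\le\delta\sum_{\rm pipes}|q_a-q_a^*|.$$

The pipe flows, and hence the pressures, therefore have error at most $C\sqrt\delta$. The penalty (3) evaluated at the certificate is within $C\sqrt\delta$ of $v(x,u)$.

Conversely, intersect the polytope with a dyadic cube of side about $\delta/C$ that contains an exact worst case and its state. Any vertex of the intersection is a certificate with penalty at least $f(x)-\delta$. Its encoding length is polynomial in the input size and $\log(1/\delta)$.

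Binary search and bitwise search with an NP oracle find a certificate of this length whose penalty is maximal up to $\delta$. Its scenario is $(2\delta+C\sqrt\delta)$-optimal. It remains to choose $\delta$ so that this error is at most $\varepsilon_f$. ∎
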